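\documentclass[aps,pra,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\<{\langle}
\def\>{\rangle}
\def\tr{\operatorname{tr}}
\def\E{\mathrm{E}}
\def\HS{\mathrm{HS}}
\def\tn#1{|\!|\!|#1|\!|\!|}

\begin{document}

\title{The Communication Cost of Quantum State Tomography:\\
Product SIC~POMs, Local Memories, and Entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many classical bits separated parties must exchange to
estimate a shared state to mean trace distance $\varepsilon$, when
copies of the state are free and the number of rounds is unrestricted.
Consider two parties with dimensions $d_1\le d_2$, let $d=d_1d_2$, and
let $\varepsilon$ be below a universal constant $c$. If each party
measures each of its shares once and separately, the cost is
$\Theta(d^3\log d_1/\varepsilon^2)$, which is attained by forwarding
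the raw data of a product SIC~POM. For $k$ separated qubits and
$\varepsilon\le c\,4^{-k}$, the corresponding cost is
$\Theta(k\,10^k/\varepsilon^2)$. If the two parties can process many
copies coherently and $\varepsilon\le c/\sqrt{d_1}$, the cost is
$\Theta(d_1d^2\log d_1/\varepsilon^2)$. If they also share
entanglement, it is $d^2/\varepsilon$ up to a logarithmic factor. A
distillable state can supply this entanglement itself. In particular,
without prior entanglement, tomography costs
$\Theta(1/\varepsilon^2)$ bits near every separable two-qubit state,
but only $1/\varepsilon$ bits, up to a logarithm, sufficiently near
every entangled one.
\end{abstract}

\maketitle

\section{Introduction}

Tomography of a composite system consumes two resources when the parts
lie in different laboratories. One is the supply of copies of the
state. The other is communication, since no party can see the
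correlations in its own data.

The first resource is well studied. In dimension $d$, trace distance
$\varepsilon$ takes $\Theta(d^2/\varepsilon^2)$ copies with collective
measurements \cite{Haah,OW} and $\Theta(d^3/\varepsilon^2)$ copies with
single-copy measurements \cite{Chen}. Zhu and Englert \cite{ZE} showed
that products of symmetric informationally complete (SIC) probability
operator measurements (POMs) are the best product measurements for
linear tomography. For $k$ qubits their formula gives
$O(10^k/\varepsilon^2)$ copies, which is now known to be nearly optimal
for adaptive single-qubit measurements \cite{Acharya}. Further copy
bounds for separated laboratories appear in
Refs.~\cite{Mattig,Tirone}.

Following Ref.~\cite{Durt}, Zhu and Englert also recommend the product
SIC~POM for its economy in classical communication. It does have the
smallest possible number of outcomes. But this counts only the bits
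needed to report one copy. A party might measure a vast number of
copies and report a few informative ones. It might also compress its
data, measure many copies collectively, or hold a long conversation
with its partner. Lower bounds on copies exclude none of these
strategies.

The closest earlier results are classical. Hadar, Liu, Polyanskiy, and
Shayevitz \cite{Hadar} proved that estimating one correlation
coefficient from unlimited samples takes $\Theta(1/\varepsilon^2)$ bits
of interactive communication; see also Ref.~\cite{CR}. Fisher
information under bit constraints was studied in Ref.~\cite{Barnes}
for parties holding independent samples. We know of no previous
determination of the communication cost of quantum tomography.

In this article we determine that cost in three settings. First, we
show that forwarding the raw outcomes of a product SIC~POM is optimal,
up to a universal factor, among all interactive protocols in which each
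share is measured once and separately (Theorems~\ref{th:ind} and
\ref{th:multi}). Second, we allow two parties arbitrary local
operations and classical communication (LOCC) on all copies. This saves
a factor of the order of the larger local dimension and no more
(Theorem~\ref{th:locc}). The smaller party may still just forward SIC
data. Both lower bounds come from an analogue of the Gill--Massar
inequality \cite{GM} in which bits take the place of copies.

Third, we show that shared entanglement changes the dependence on the
accuracy from $1/\varepsilon^2$ to $1/\varepsilon$, up to a logarithm
(Theorem~\ref{th:ent}). The entanglement can be drawn from the unknown
state, an idea used by Matsumoto \cite{Matsumoto} to save copies in
pure-state estimation. For two qubits, the exponent of the local
communication cost therefore distinguishes exactly between separable
and entangled states (Theorem~\ref{th:dich}).

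All bounds assume that $\varepsilon$ is below a universal constant $c$.
The LOCC lower bound further assumes $\varepsilon\le c/\sqrt{d_1}$,
where $d_1$ is the smaller local dimension. The lower bound for $k$
parties of dimension $q$ assumes $\varepsilon\le c(2q)^{-k}$. No result
depends on the existence of SIC~POMs, since other weighted 2-designs
can replace them.

Section~\ref{sec:stage} fixes the models and notation.
Section~\ref{sec:fisher} bounds the Fisher information per bit.
Section~\ref{sec:cost} treats protocols without entanglement, and
Sec.~\ref{sec:ent} treats protocols with it. A summary follows.

\section{Setting the stage}\label{sec:stage}

\subsection{Protocols}

The parties share $N$ copies of an unknown state $\rho$ of total
dimension $d$. A protocol may choose any finite $N$. Shared randomness
and local processing are free. The parties broadcast at most $b$ bits
in total, and the earlier messages determine who speaks next. The
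estimator $\hat\rho$ is a Hermitian operator determined by the
transcript $\pi$ and the shared randomness. The protocol has
\emph{accuracy} $\varepsilon$ if
\begin{equation}
\tfrac12\,\E\|\hat\rho-\rho\|_1\le\varepsilon\quad\text{for every }\rho .
\end{equation}
We consider the least $b$ that permits this accuracy in three models.
\begin{itemize}
\item $B_{\rm ind}(\varepsilon)$, for \emph{individual measurements}.
Each party measures its share of each copy at most once, with a POM on
that share alone. The order and the POMs may depend on everything the
party has seen.
\item $B_{\rm LOCC}(\varepsilon)$. Each party may apply arbitrary
instruments to all its shares and keep quantum memory between rounds.
\item $B_{\rm ent}(\varepsilon)$. The parties may in addition share any
entangled state that is independent of $\rho$.
\end{itemize}

Throughout, $c$ and $C$ denote positive universal constants whose
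values may change. The state space has an $\varepsilon$-net of size
$(C/\varepsilon)^{d^2}$. A party that holds an estimator privately can
thus publish the nearest net point with $O(d^2\log(1/\varepsilon))$
bits, and accuracy $\varepsilon$ becomes at worst $3\varepsilon$. All
our protocols end with this step, whose cost is dominated by the rest.

\subsection{Bloch vectors and tight IC measurements}

In dimension $q\ge2$, choose traceless Hermitian operators
$P_1,\dots,P_{q^2-1}$ with $\tr(P_aP_{a'})=q\delta_{aa'}$. If $F$ is
the swap operator, then
\begin{equation}
\sum_aP_a\otimes P_a=qF-1,\qquad \sum_aP_a^2=q^2-1 .
\end{equation}
The Bloch vector of a state $\omega$ has components
$x_a=\tr(\omega P_a)$. Pure states have $|x|^2=q-1$.

A rank-one POM $\{w_u|u\>\<u|\}$ is \emph{tight informationally
complete} (IC) if its weighted vectors form a 2-design \cite{Scott}.
With $R_u=(q+1)|u\>\<u|-1$, every operator $A$ then satisfies
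\begin{equation}\label{eq:frame}
A=\sum_uw_u\<u|A|u\>R_u=\sum_uw_u\tr(AR_u)\,|u\>\<u| .
\end{equation}
The superoperator $A\mapsto\sum_uw_u\tr(AR_u)R_u$ has norm $q+1$.
Examples are SIC~POMs, with $w_u=1/q$, and complete sets of mutually
unbiased bases, with $w_u=1/(q+1)$; the latter exist for prime $q$.
Every dimension has a rank-one tight IC POM with at most $q^4$ outcomes
\cite{RoyScott}.

For a product of such POMs with local dimensions $d_l$, linear
inversion gives \cite{ZE}
\begin{equation}\label{eq:ZE}
\bigl(\E\|\hat\rho-\rho\|_1\bigr)^2\le d\,\E\|\hat\rho-\rho\|_{\HS}^2
\le\frac dN\prod_l(d_l^2+d_l-1),
\end{equation}
where HS denotes the Hilbert--Schmidt norm.

We parametrize states by
\begin{equation}
\rho_\theta=\frac{1+\Theta}{d},\qquad
\Theta=\sum_T\sum_{a}\theta_{T,a}\bigotimes_{l\in T}P_{a_l},
\end{equation}
where $T$ runs over sets of at least two parties. The block $\theta_T$
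has $m_T=\prod_{l\in T}(d_l^2-1)$ components, and
$|\theta|^2=\tr(\Theta^2)/d$. For two parties there is a single block,
with $m\ge d^2/2$ components. We then also regard $\theta$ as a
$(d_1^2-1)\times(d_2^2-1)$ matrix.

\subsection{A compactly supported wave packet}

Let $g$ denote a standard real Gaussian vector. We use the following
standard estimates \cite{AS}. In dimension $q$,
\begin{equation}\label{eq:GUE}
\E\Bigl\|\sum_ag_aP_a\Bigr\|_\infty\le Cq ,
\end{equation}
and by Jensen's inequality this persists if some terms are omitted. A
bounded set $K\subset\mathbb R^n$ has Gaussian width
$w(K)=\E\sup_{y\in K}g\cdot y$. Urysohn's inequality gives
$\operatorname{vol}K\le(Cw(K)/n)^n$. Chevet's inequality says that a
standard Gaussian $n'\times n$ matrix $M$ satisfies
$\E\sup_{y\in K}|My|\le w(K)+\sqrt{n'}\sup_{y\in K}|y|$.

The next function will serve both as the square root of a prior and as
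the state of a measuring device.

\begin{lemma}\label{lem:packet}
Let $\tn{\cdot}$ be a norm on $\mathbb R^n$ and let $\mu=\E\tn g$.
There is a real Lipschitz function $\psi$, supported in
$\{\tn g\le4\mu\}$, such that $\int\psi^2=1$ and
$\int(\partial_j\psi)^2\le5$ for every $j$.
\end{lemma}

\begin{proof}
The set $K=\{\tn g\le2\mu\}$ has Gaussian measure at least $1/2$. Let
$\gamma$ be the Gaussian density, and obtain $\psi$ by normalizing
$(1-\operatorname{dist}(g,K))_+\sqrt{\gamma(g)}$. Then
$\int(\partial_j\psi)^2\le2\,\E(2+g_j^2/2)=5$. By Jensen's inequality,
every Euclidean unit vector $e$ has $\tn e\le\sqrt{\pi/2}\,\mu$. This
gives the claim about the support.
\end{proof}

\section{Fisher information per bit}\label{sec:fisher}

\subsection{The idea}

Fix the shared randomness of a protocol without prior entanglement. The
POM element of a transcript $\pi$ is a product $\bigotimes_lA_l$, where
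$0\le A_l\le1$ acts on the $N$ shares of party $l$. Put
\begin{equation}
\alpha_l=\frac{A_l}{\tr A_l},\qquad \eta_l=-\ln\frac{\tr A_l}{d_l^N}.
\end{equation}
At $\theta=0$ the transcript has probability
$p_\pi=\exp(-\sum_l\eta_l)$. Its entropy is at most $b\ln2$, so
\begin{equation}\label{eq:budget}
\sum_l\E\,\eta_l\le b\ln2 .
\end{equation}
Since $\alpha_l\le1/\tr A_l$, the relative entropy satisfies
$D(\alpha_l\|1/d_l^N)\le\eta_l$.

For a state $\alpha$ of $N$ systems of dimension $q$, let $x_i$ be the
Bloch vector of its $i$th marginal. Define two real symmetric
$N\times N$ matrices by
\begin{equation}
G_{ij}=x_i\cdot x_j,\qquad
\Gamma_{ij}=\tr[\alpha(qF_{ij}-1)]\quad(i\ne j),\qquad\Gamma_{ii}=0 .
\end{equation}
A superscript $l$ will refer to $\alpha_l$. The gradient of
$\ln p_\pi$ with respect to $\theta_T$ at $\theta=0$ is
$\sum_i\bigotimes_{l\in T}x_i^l$. Hence the trace of the corresponding
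block of the Fisher information matrix is
\begin{equation}\label{eq:IT}
I_T=\E\sum_{i,j}\prod_{l\in T}G^l_{ij}.
\end{equation}
On the other hand, $\bigotimes_l\alpha_l$ averages to the completely
mixed state, and $qF-1$ is traceless. Therefore
\begin{equation}\label{eq:zero}
\E\sum_{i,j}\prod_{l\in T}\Gamma^l_{ij}=0 .
\end{equation}
We shall show, for each transcript, that the sum in Eq.~(\ref{eq:IT})
exceeds the sum in Eq.~(\ref{eq:zero}) by at most a linear function of
the $\eta_l$.

Call the pair $(G,\Gamma)$ \emph{$(\kappa,\beta)$-bounded} if
\begin{equation}\label{eq:bounded}
0\le G\le\Gamma+\kappa,\qquad \tr G\le\beta,\qquad
\sum_\lambda\min\{\lambda^2/\kappa,|\lambda|\}\le\beta ,
\end{equation}
where $\lambda$ runs over the eigenvalues of $\Gamma$.

\begin{lemma}\label{lem:matrix}
Let $(G,\Gamma)$ be $(\kappa,\beta)$-bounded and $(G',\Gamma')$ be
$(\kappa',\beta')$-bounded. For every real matrix $Z\ge0$ with unit
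diagonal,
\[
\sum_{i,j}Z_{ij}\bigl(G_{ij}G'_{ij}-\Gamma_{ij}\Gamma'_{ij}\bigr)
\le4(\kappa'\beta+\kappa\beta').
\]
\end{lemma}

\begin{proof}
Write $[A,B]=\sum_{ij}Z_{ij}A_{ij}B_{ij}$ within this proof. By the
Schur product theorem, $[A,B]\ge0$ for $A,B\ge0$. Also $[1,B]=\tr B$
and $|[A,B]|\le\|A\|_\HS\|B\|_\HS$.

Split $\Gamma=\Gamma_1+\Gamma_2$ spectrally, with $\Gamma_1$ carrying
the eigenvalues above $\kappa$. Then $\Gamma_1\ge0$,
$\tr\Gamma_1\le\beta$, $-\kappa\le\Gamma_2\le\kappa$, and
$\|\Gamma_2\|_\HS^2\le\kappa\beta$. Split $\Gamma'$ likewise. Since
$G\le\Gamma_1+2\kappa$ and $G'\le\Gamma_1'+2\kappa'$,
\[
[G,G']\le[\Gamma_1,G']+2\kappa\beta'
\le[\Gamma_1,\Gamma_1']+2\kappa'\beta+2\kappa\beta'.
\]
Expanding $[\Gamma,\Gamma']$ into four terms gives
\[
[\Gamma,\Gamma']\ge[\Gamma_1,\Gamma_1']-\kappa'\beta-\kappa\beta'
-\sqrt{\kappa\beta\kappa'\beta'} .
\]
Subtract the two inequalities.
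\end{proof}

To verify Eq.~(\ref{eq:bounded}) we need an entropy inequality. From
now on, $v=q/\ln q$.

\begin{lemma}\label{lem:entropy}
Let $\omega,\omega'$ be states and let $Y$ be Hermitian, with
$\tr(\omega'Y)=0$, $\tr(\omega'Y^2)\le V$, and $\tr(\omega Y^2)\le qV$.
Then $\tr(\omega Y)\le D(\omega\|\omega')+2vV$.
\end{lemma}

\begin{proof}
Let $\phi(y)=\min\{y,\frac12\ln q\}$. For real $y$ we have
$y\le\phi(y)+y^2/(2\ln q)$ and $e^{\phi(y)}\le1+y+\sqrt q\,y^2$.
Measure $Y$, and use data processing and the classical variational
formula for relative entropy. This gives
\[
\tr[\omega\phi(Y)]\le D(\omega\|\omega')+\ln\tr[\omega'e^{\phi(Y)}]
\le D(\omega\|\omega')+\sqrt q\,V .
\]
Finally, $\sqrt q+q/(2\ln q)\le2v$.
\end{proof}

\subsection{Collective local measurements}

The next lemma is a quantum inequality of Hanson--Wright type. The
random splitting in its proof is the usual decoupling device
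\cite{RV}. The main point is Eq.~(\ref{eq:Ysquare}), which loses only a
factor $q$, whereas a general operator on an entangled state could lose
$q^2$.

\begin{lemma}\label{lem:quantum}
If $D(\alpha\|1/q^N)\le\eta$, then $(G,\Gamma)$ is
$(q^2-1,Cv\eta)$-bounded.
\end{lemma}

\begin{proof}
Put $\kappa=q^2-1$. For $z\in\mathbb R^N$ let
$h_a=\sum_jz_jP_a^{(j)}$. Then
\[
z^{\mathsf T}(\Gamma+\kappa)z=\sum_a\tr(\alpha h_a^2)
\ge\sum_a[\tr(\alpha h_a)]^2=z^{\mathsf T}Gz ,
\]
which is the first condition. Next apply Lemma~\ref{lem:entropy} to the
$i$th marginal $\omega$, with $\omega'=1/q$ and
$Y=\sum_ax_{i,a}P_a/(4v)$. It gives $|x_i|^2\le8vD(\omega\|1/q)$.
Subadditivity of the entropy now yields $\tr G\le8v\eta$.

For the third condition, take a set $U$ of systems, an index
$i\notin U$, and a vector $z$ supported on $U$. Let
\[
Y=\sum_aP_a^{(i)}h_a=\sum_jz_j(qF_{ij}-1),
\]
and let $\tilde Y=Y^{\mathsf T_i}$ be its partial transpose on system
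$i$. In $Y^2-(\tilde Y^2)^{\mathsf T_i}$, the terms involving two
different indices $j$ cancel, because operators on different systems
commute. The identity $(F^{\mathsf T_i})^2=qF^{\mathsf T_i}$ evaluates
the remaining terms:
\[
Y^2-(\tilde Y^2)^{\mathsf T_i}=\sum_jz_j^2\,(q^2-q^3F_{ij})
\le2q\kappa|z|^2 .
\]
The map $X\mapsto\tr(X)1-X^{\mathsf T}$ is completely positive, since
its Choi matrix is $1-F$. Hence
$(\tilde Y^2)^{\mathsf T_i}\le\tr_i\tilde Y^2=q\sum_ah_a^2$, and
\begin{equation}\label{eq:Ysquare}
\tr(\alpha Y^2)\le q\,z^{\mathsf T}(\Gamma+3\kappa)z .
\end{equation}

Apply Lemma~\ref{lem:entropy} with $\omega=\alpha_{iU}$ and
$\omega'=(1/q)\otimes\alpha_U$. Here
$\tr(\omega'Y^2)=z^{\mathsf T}(\Gamma+\kappa)z$, so
\begin{equation}\label{eq:row}
\sum_j\Gamma_{ij}z_j\le\ln q-S(i|U)+2v\,z^{\mathsf T}(\Gamma+3\kappa)z,
\end{equation}
where $S(i|U)$ is the conditional entropy in the state $\alpha$. Strong
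subadditivity and $S(U)\le|U|\ln q$ imply
$\sum_{i\notin U}[\ln q-S(i|U)]\le\eta$.

Let $J$ be real symmetric with zero diagonal. In Eq.~(\ref{eq:row})
take $z_j=J_{ij}$ for $j\in U$, sum over $i\notin U$, and average over a
uniformly random set $U$. Terms with two distinct indices acquire a
factor $1/4$, and terms with three acquire $1/8$. The result is
\[
\tr(J\Gamma)\le4\eta+v\tr[J(\Gamma+6\kappa)J].
\]
If $J$ has a diagonal part $J_0$, apply this to $J-J_0$. The left side
is unchanged. The quadratic form on the right is positive, and
$\tr[J_0(\Gamma+6\kappa)J_0]=6\kappa\tr J_0^2\le6\kappa\tr J^2$. Thus
every real symmetric $J$ obeys
\[
\tr(J\Gamma)\le4\eta+2v\tr[J^2(\Gamma+12\kappa)].
\]
The choice $J=\Gamma(\Gamma+12\kappa)^{-1}/(4v)$ gives
$\sum_\lambda\lambda^2/(\lambda+12\kappa)\le32v\eta$. Each summand is
at least $\frac1{13}\min\{\lambda^2/\kappa,|\lambda|\}$.
\end{proof}

\subsection{Individual measurements}

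For individual measurements the parameter $\kappa$ drops from $q^2-1$
to $q-1$. The proof must allow for an adaptive order of measurement.

\begin{lemma}\label{lem:classical}
In a protocol with individual measurements, the pair
$(G^l,\Gamma^l)$ of a party of dimension $q$ is
$(q-1,Cv\eta_l)$-bounded.
\end{lemma}

\begin{proof}
Put $\kappa=q-1$ and drop the label $l$. We may refine all POMs to rank
one and measure the unused shares at the end. Run the party's strategy
on completely mixed inputs, pretending throughout that the messages are
those of $\pi$. Let $X_i$ be the Bloch vector of the outcome on share
$i$, so that $|X_i|^2=\kappa$. Let $\mathcal A$ be the event that the
messages the party would have sent agree with $\pi$. Then
\[
\Pr(\mathcal A)=e^{-\eta},\qquad x_i=\E(X_i|\mathcal A),\qquad
(\Gamma+\kappa)_{ij}=\E(X_i\cdot X_j|\mathcal A).
\]
In particular $0\le G\le\Gamma+\kappa$. By Jensen's inequality, any
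real random variable $\xi$ satisfies
\begin{equation}\label{eq:cond}
\E(\xi|\mathcal A)\le\eta+\ln\E e^\xi .
\end{equation}

Given the past, the next outcome vector $X$ has mean zero. For any
vector $h$ we have $(h\cdot X)^2\le q|h|^2$. We also have
$\E(h\cdot X)^2\le|h|^2$, because $\<u|Y|u\>^2\le\<u|Y^2|u\>$ for
$Y=\sum_ah_aP_a$. Apply Lemma~\ref{lem:entropy} to classical
distributions and maximize over $\omega$. We obtain
\begin{equation}\label{eq:subg}
\E(e^{h\cdot X}\,|\,\text{past})\le e^{2v|h|^2}.
\end{equation}
Taking $\xi=\sum_ix_i\cdot X_i/(4v)$ in Eq.~(\ref{eq:cond}) gives
$\tr G\le8v\eta$.

Now put $s=16v$, and let $J$ be real symmetric with
$\|J\|_\infty\le1/(4s)$. When $U$ is the set of shares measured so far,
define
\[
W_U=\max\Bigl\{\sum_{i,j}J_{ij}\,y_i\cdot y_j
-\frac1s\sum_{i\notin U}|y_i|^2\;:\;y_i=X_i\text{ for }i\in U\Bigr\}.
\]
Initially $W_U=0$, and finally $W_U=\sum_{ij}J_{ij}X_i\cdot X_j$.
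Suppose share $i$ is measured next, and let $R$ be the set of shares
remaining afterwards. As a function of $X_i$,
\[
W_{U\cup\{i\}}=w+2h\cdot X_i+\gamma|X_i|^2,\qquad
\gamma=J_{ii}+J_{iR}(s^{-1}-J_{RR})^{-1}J_{Ri},
\]
where $w$ and $h$ depend only on the past. Here
$-1/s\le\gamma\le J_{ii}+2s(J^2)_{ii}$. Consequently
\[
W_U=\max_y\{w+2h\cdot y+(\gamma-1/s)|y|^2\}\ge w+\tfrac s2|h|^2 .
\]
By Eq.~(\ref{eq:subg}), the conditional expectation of
$\exp(W_{U\cup\{i\}}-W_U-\gamma\kappa)$ is at most one. Multiplying
over all steps and using the upper bound on $\gamma$, we get
\[
\E\exp\Bigl(\sum_{i\ne j}J_{ij}X_i\cdot X_j\Bigr)\le\exp(2s\kappa\tr J^2).
\]
Equation~(\ref{eq:cond}) now gives
$\tr(J\Gamma)\le\eta+2s\kappa\tr J^2$. Choose $4sJ$ to be
$\Gamma/\kappa$ with its eigenvalues clipped to $[-1,1]$. Then
$\sum_\lambda\min\{\lambda^2/\kappa,|\lambda|\}\le8s\eta$.
\end{proof}

\subsection{The information bounds}

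For two parties with $d_1\le d_2$, use Lemma~\ref{lem:matrix} with all
$Z_{ij}=1$. Equations~(\ref{eq:budget}), (\ref{eq:IT}), and
(\ref{eq:zero}) give $I\le Cb(\kappa_2v_1+\kappa_1v_2)$, where
$v_l=d_l/\ln d_l$. Lemmas~\ref{lem:quantum} and \ref{lem:classical}
supply the values of $\kappa_l$, and we find
\begin{align}
I&\le\frac{Cb\,d^2}{d_1\ln d_1}&&\text{for LOCC},\label{eq:Ilocc}\\
I&\le\frac{Cb\,d}{\ln d_1}&&\text{for individual measurements}.\label{eq:Iind}
\end{align}

Next consider individual measurements by parties of equal dimension
$q$, with $\kappa=q-1$. Choose the two parties $l,l'\in T$ with the
smallest values of $\E\eta$. Then $\E(\eta_l+\eta_{l'})\le2b/|T|$. Let
$Z$ be the entrywise product of the matrices $(\Gamma+\kappa)/\kappa$
of the other parties in $T$. It is positive with unit diagonal. By the
Schur product theorem, the entrywise product of their matrices $G$ is
at most $\kappa^{|T|-2}Z$. Lemma~\ref{lem:matrix} and
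Eq.~(\ref{eq:zero}) therefore yield
\begin{equation}\label{eq:Imulti}
I_T\le C\kappa^{|T|-1}v\,\E(\eta_l+\eta_{l'})
\le\frac{Cb\,(q-1)^{|T|}}{|T|\ln q}.
\end{equation}
These bounds survive averaging over the shared randomness. None of them
depends on $N$.

\section{Product SIC~POMs and general LOCC}\label{sec:cost}

\subsection{From information to error}

So far we have worked at the completely mixed state. Call a state
\emph{free} for a class of protocols if the parties can imitate its
copies using shared randomness alone. Separable states are free for
LOCC and for individual measurements. For individual measurements it
suffices to have a local hidden-variable model for all rank-one POMs.

Suppose that $\rho_{2\theta}$ is free. For small $\delta$,
\[
\rho_{\theta+\delta}=\tfrac12\rho_{2\theta}+\tfrac12\rho_{2\delta}.
\]
With one shared coin per copy, a protocol for $\rho_{\theta+\delta}$
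becomes a protocol for $\rho_{2\delta}$ in the same class and with the
same communication. Revealing the extra shared randomness cannot
decrease the Fisher information. Hence the bounds
(\ref{eq:Ilocc})--(\ref{eq:Imulti}) hold at $\theta$ as well, with an
additional factor $4$. Let $\bar I_T$ denote the applicable bound,
including this factor.

Select some blocks and put $\theta_T=s_Tg_T$ on them, with numbers
$s_T>0$. Set the other blocks to zero, and let
$\sigma^2=\sum_Ts_T^2m_T$.

\begin{lemma}\label{lem:trees}
Suppose that a norm satisfies $\tn g\ge\|\Theta\|_\infty$ and
$\E\tn g\le C_0\sigma$, and that $\rho_{2\theta}$ is a free state
whenever $\tn g\le4C_0\sigma$. If a protocol has accuracy
$\varepsilon<\sigma/(1000\,C_0)$, then $s_T^2\bar I_T>m_T$ for some
selected block $T$.
\end{lemma}

\begin{proof}
Draw $g$ from the density $\psi^2$ of Lemma~\ref{lem:packet}. Replace
the estimator by the state $\rho_{\hat\theta}$ in the support of this
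prior that is nearest in trace norm. This at most doubles the error, so
\[
\E|\hat\theta-\theta|^2\le
\E\bigl(\|\hat\Theta-\Theta\|_\infty\|\rho_{\hat\theta}-\rho_\theta\|_1\bigr)
\le32\,C_0\sigma\varepsilon .
\]
The prior has Fisher information at most $20$ in each coordinate of
$g$. The van Trees inequality \cite{GL} therefore gives
\[
\E|\hat\theta_T-\theta_T|^2\ge\frac{s_T^2m_T^2}{s_T^2\bar I_T+20m_T}.
\]
If $s_T^2\bar I_T\le m_T$ for all $T$, then summing over $T$ gives
$\sigma^2/21\le32\,C_0\sigma\varepsilon$, a contradiction.
\end{proof}

In each application $C_0$ is universal, and we take
$\sigma=2000\,C_0\varepsilon$.

\subsection{Bipartite systems}

Let $2\le d_1\le d_2$. Here $\theta=sg$ and $\sigma^2=s^2m$, so the
conclusion of Lemma~\ref{lem:trees} implies
\begin{equation}\label{eq:need}
\bar I\ge c\,d^4/\varepsilon^2 .
\end{equation}
Equation~(\ref{eq:GUE}) gives $\E\|\Theta\|_\infty\le C\sigma$.

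\begin{theorem}\label{th:ind}
For two parties and $0<\varepsilon\le c$,
\[
B_{\rm ind}(\varepsilon)=\Theta\Bigl(\frac{d^3\log d_1}{\varepsilon^2}\Bigr),
\]
with universal constants. This order is attained by a product SIC~POM,
or by a product of rank-one tight IC POMs with at most $d_l^4$ outcomes
each, when the first party forwards its raw outcomes.
\end{theorem}

\begin{proof}
By Eq.~(\ref{eq:ZE}), $O(d^3/\varepsilon^2)$ copies suffice, and each
costs $O(\log d_1)$ bits.

For the lower bound let
$\tn g=\|\Theta\|_\infty+\sqrt{d_1}\sup_y|\theta y|$, where $y$ runs
over the Bloch vectors of pure states of the second party. This set has
radius at most $\sqrt{d_2}$ and, by Eq.~(\ref{eq:GUE}), width at most
$Cd_2$. Chevet's inequality gives
\[
\sqrt{d_1}\,\E\sup_y|\theta y|\le s\sqrt{d_1}\,(Cd_2+d_1\sqrt{d_2})\le C\sigma .
\]

It remains to show that $\rho_{2\theta}$ is free when $\tn g\le1/16$.
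We adapt the local models of Ref.~\cite{AGT}. Krivine's construction
\cite{Krivine} provides jointly random functions $f,f'$ from a
Euclidean unit ball to $\{\pm1\}$, with zero means and with
$\E f(\xi)f'(\xi')=\xi\cdot\xi'/2$. They are part of the shared
randomness.

Consider local rank-one POMs with weights $w_u,w'_{u'}$ and Bloch
vectors $x_u,y_{u'}$. The vectors $\xi_u=x_u/\sqrt{d_1}$ and
$\xi'_{u'}=16\sqrt{d_1}\,\theta y_{u'}$ lie in the unit ball. The first
party outputs $u$ with probability
\[
\frac{w_u}{d_1}\Bigl[1+\frac{f(\xi_u)-\bar f}{2}\Bigr],\qquad
\bar f=\sum_u\frac{w_u}{d_1}f(\xi_u),
\]
and the second party acts likewise with $f'$. These are probability
distributions. Since $\sum_uw_ux_u=0$ and $\sum_{u'}w'_{u'}y_{u'}=0$,
their product has mean
\[
\frac{w_uw'_{u'}}{d}\Bigl(1+\frac{\xi_u\cdot\xi'_{u'}}8\Bigr)
=\frac{w_uw'_{u'}}{d}\,(1+2x_u\cdot\theta y_{u'}).
\]
This is the Born probability for $\rho_{2\theta}$.
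Lemma~\ref{lem:trees} thus applies for $\varepsilon\le c$, and
Eqs.~(\ref{eq:Iind}) and (\ref{eq:need}) complete the proof.
\end{proof}

\begin{theorem}\label{th:locc}
For two parties and $0<\varepsilon\le c/\sqrt{d_1}$,
\[
B_{\rm LOCC}(\varepsilon)=\Theta\Bigl(\frac{d_1d^2\log d_1}{\varepsilon^2}\Bigr),
\]
with universal constants. The upper bound holds for all
$\varepsilon\le c$ and uses quantum memory only at the second party.
\end{theorem}

\begin{proof}
For the upper bound, the first party measures a SIC~POM in dimension
$q=d_1$ and forwards the outcomes. Alternatively, it embeds its system
in a prime dimension $q\le2d_1$ and uses mutually unbiased bases. In
either case $w_u\ge1/(q+1)$.

Let $p_u$ be the probability of outcome $u$, and let $\rho_u$ be the
conditional state of the second party. By Eq.~(\ref{eq:frame}),
$\rho=\sum_uR_u\otimes p_u\rho_u$. The second party sorts its shares by
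$u$ and measures the $N_u$ copies of $\rho_u$ collectively. By
Ref.~\cite{OW}, it obtains $\hat\rho_u$ with mean squared HS error at
most $4d_2/N_u$. The error $E_u=(N_u/N)\hat\rho_u-p_u\rho_u$ then
satisfies $\E\|E_u\|_\HS^2\le(8d_2+2)p_u/N$. The superoperator norm
stated after Eq.~(\ref{eq:frame}) gives
\[
\E\Bigl\|\sum_uR_u\otimes E_u\Bigr\|_\HS^2
\le(q+1)\sum_u\frac{\E\|E_u\|_\HS^2}{w_u}\le\frac{Cd_1^2d_2}{N}.
\]
Hence $O(d_1d^2/\varepsilon^2)$ copies suffice, at $O(\log d_1)$ bits
each.

For the lower bound, fix a rank-one tight IC POM with at most $d_1^4$
outcomes on the first system. Put $\Theta_u=\<u|\Theta|u\>$ and
$\tn g=\|\Theta\|_\infty+\sqrt{d_1}\max_u\|\Theta_u\|_\infty$. Each
$\Theta_u$ is distributed as $s\sqrt{d_1-1}\sum_ag_aP_a$ in dimension
$d_2$. The operator norm of the last sum has mean at most $Cd_2$ and is
$\sqrt{d_2}$-Lipschitz in $g$. Gaussian concentration and a union bound
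give
\[
\E\max_u\|\Theta_u\|_\infty\le Cs\sqrt{d_1}\,\bigl(d_2+\sqrt{d_2\ln d_1}\bigr),
\]
so $\E\tn g\le C\sigma$. Since $\tr_1\Theta=0$, Eq.~(\ref{eq:frame})
yields a frame expansion of the kind used in Ref.~\cite{Braunstein}:
\[
1+2\Theta=\sum_uw_u|u\>\<u|\otimes\bigl[1+2(d_1+1)\Theta_u\bigr].
\]
Thus $\rho_{2\theta}$ is separable when $\tn g\le1/(3\sqrt{d_1})$.
Lemma~\ref{lem:trees} applies for $\varepsilon\le c/\sqrt{d_1}$, and
Eqs.~(\ref{eq:Ilocc}) and (\ref{eq:need}) give the result.
\end{proof}

\subsection{Multipartite systems}

\begin{theorem}\label{th:multi}
For $k\ge2$ parties of dimension $q$ and
$0<\varepsilon\le c(2q)^{-k}$,
\[
B_{\rm ind}(\varepsilon)=
\Theta\Bigl(\frac{k\log q\,(q^3+q^2-q)^k}{\varepsilon^2}\Bigr),
\]
with constants independent of $k$ and $q$. This order is attained by
broadcasting the raw outcomes of a product SIC~POM, or of a product of
rank-one tight IC POMs with at most $q^4$ outcomes each.
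\end{theorem}

\begin{proof}
The upper bound follows from Eq.~(\ref{eq:ZE}).

Put $\Lambda=q^3+q^2-q=1+(q+1)(q^2-1)$. Select the blocks with
$|T|\ge\max\{2,k/2\}$, and let $s_T^2=s^2(q+1)^{|T|}$. The numbers
$(q+1)^{|T|}m_T/\Lambda^k$, taken over all subsets $T$, describe a
random set that contains each party independently with probability at
least $9/10$. Such a set is selected with probability at least $1/2$.
Hence $s^2\Lambda^k/2\le\sigma^2\le s^2\Lambda^k$.

Take $\tn g=\|\Theta\|_\infty$. If a centered Gaussian Hermitian
$d\times d$ matrix has $\|\E\Theta^2\|_\infty=\sigma^2$, and the
covariance matrix of its entries has norm $\nu^2$, then \cite{BBvH}
\[
\E\|\Theta\|_\infty\le2\sigma+C\sqrt{\sigma\nu}\,(\ln d)^{3/4}.
\]
Here $\E\Theta^2=\sigma^21$ and $\nu^2=d\,s^2(q+1)^k$. Since
$(q^2+q-1)/(q+1)\ge\sqrt q$, we have $\nu^2\le2\sigma^2/\sqrt d$. Thus
$\E\tn g\le C\sigma$.

The tensor power of Eq.~(\ref{eq:frame}) expands $1+2\Theta$ in product
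projectors with coefficients $w_u[1+2\tr(\Theta R_u)]$, where now
$\|R_u\|_1=(2q-1)^k$. So $\rho_{2\theta}$ is fully separable when
$\tn g\le\frac12(2q)^{-k}$. Lemma~\ref{lem:trees} and
Eq.~(\ref{eq:Imulti}) show that, for some selected $T$,
\[
s^2(q+1)^{|T|}\,\frac{Cb\,(q-1)^{|T|}}{k\ln q}>(q^2-1)^{|T|}.
\]
Therefore $b\ge ck\ln q/s^2\ge c\,k\ln q\,\Lambda^k/\varepsilon^2$.
\end{proof}

\section{The role of entanglement}\label{sec:ent}

\subsection{Entanglement shared in advance}

We return to two parties with $2\le d_1\le d_2$.

\begin{theorem}\label{th:ent}
For $0<\varepsilon\le c$,
\[
\frac{c\,d^2\log d_1}{\varepsilon}\le B_{\rm ent}(\varepsilon)
\le\frac{C\,d^2\log(d/\varepsilon)}{\varepsilon}.
\]
The upper bound is attained with
$O(d^2\varepsilon^{-1}\log(d/\varepsilon))$ Bell pairs and
$O(d^4/\varepsilon^4)$ copies.
\end{theorem}

The two bounds have the same order when $d_2$ and $1/\varepsilon$ are
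bounded by a fixed power of $d_1$. The protocol combines the simulation
of queries by communication \cite{BCW} with gradient estimation
\cite{Jordan}. Gradient estimation has been applied to expectation
values and tomography when a state-preparation unitary is available
\cite{Huggins,Apeldoorn}. Here a large supply of copies replaces that
unitary.

\begin{proof}[Proof of the upper bound]
By teleportation it suffices to count transmitted qubits. Let $P_a$ be
a basis for the whole system, and let $r$ be the Bloch vector of
$\rho$. Apply Lemma~\ref{lem:packet} to the norm
$\|\sum_ag_aP_a\|_\infty$. By Eq.~(\ref{eq:GUE}), the resulting $\psi$
is supported where
\[
H(g)=\frac1{C_1d}\sum_ag_aP_a
\]
has norm at most one, for a universal $C_1$. Redefine $H(g)=0$ outside
the support. The second party prepares a pointer with position $g$ and
wave function $\psi$. Consider the Hamiltonian
$\bar H=N^{-1}\sum_iH(g)^{(i)}$ on the pointer and the copies.

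The parties can implement a block encoding of $\bar H$, that is, a
unitary whose matrix element between fixed ancilla states is $\bar H$.
The second party prepares a uniform superposition of indices $i$ and
sends it over together with a $d_1$-dimensional register. The first
party swaps its $i$th share into that register and returns both. The
second party now holds the entire $i$th copy and applies a unitary
dilation of $H(g)$, controlled on $g$. One more round trip undoes the
swap, and the second party undoes the preparation of the index. This
takes $O(\log N+\log d_1)$ qubits of communication, as do the inverse
and controlled versions. All ancillas end up with the second party.

Qubitization \cite{LC} implements $e^{\mathrm it\bar H}$ to error
$\varepsilon$ with $O(t+\log(1/\varepsilon))$ such uses and with gates
on the ancillas alone. For each $g$, the observable $\bar H$ has mean
$g\cdot r/(C_1d)$ and variance at most $1/N$ in $\rho^{\otimes N}$. On
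a purification of the copies, $e^{\mathrm it\bar H}$ therefore acts as
the phase $\exp[\mathrm it\,g\cdot r/(C_1d)]$, up to an error of norm
$t/\sqrt N$.

With this exact phase, a momentum measurement on the pointer gives
$tr/(C_1d)+\zeta$, where $\E|\zeta|^2=\int|\nabla\psi|^2\le5d^2$.
Rescaling the outcome yields an estimator $\hat r$, and
\[
\E\|\hat\rho-\rho\|_1\le\E|\hat r-r|\le Cd^2/t .
\]
Take $t=Cd^2/\varepsilon$ and $N=\lceil t^2/\varepsilon^2\rceil$, and
publish the nearest state in an $\varepsilon$-net. Trace distances
between states are at most one, so the implementation errors add only
$O(\varepsilon)$ to the mean error. Finally rescale $\varepsilon$.
\end{proof}

The lower bound combines polynomial approximation in the manner of
Razborov \cite{Razborov} with a dimension count of the type in
Ref.~\cite{Farhi}.

\begin{proof}[Proof of the lower bound]
Let $K$ be the set of $\theta$ with $\|\Theta\|_\infty\le1$ and
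$\|\theta\|_\infty\le1/d_1$, where the latter is the operator norm of
the matrix $\theta$. For $\theta=sg$ we have
$\E\|\Theta\|_\infty\le Csd$ and $\E\|\theta\|_\infty\le s(d_1+d_2)$.
With $s=c/d$, the set $K$ thus has probability at least $1/2$. Bounding
the Gaussian density gives $\operatorname{vol}K\ge(c/d)^m$.

By Eq.~(\ref{eq:GUE}) and trace duality, the set
$\{\theta:\|\Theta\|_1\le8\varepsilon d\}$ has width at most
$C\varepsilon d$. Urysohn's inequality bounds its volume by
$(C\varepsilon/d)^m$. Consequently $K$ contains
$M\ge(c/\varepsilon)^m$ points $\theta_1,\dots,\theta_M$ whose states
have pairwise trace distances above $4\varepsilon$. By Markov's
inequality, a protocol of accuracy $\varepsilon$ identifies each of
them with probability at least $1/2$. Fix the shared randomness so that
the average success probability is still at least $1/2$.

We may assume that the prior entangled state $|\Omega\>$ is pure. A
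transcript has a POM element $A\otimes B$ with $0\le A,B\le1$. Expand
$A=\sum_{\mathbf a}P_{\mathbf a}\otimes A_{\mathbf a}$, where
$P_{\mathbf a}$ runs over the $N$-fold tensor products of the $P_a$ and
the identity, and $A_{\mathbf a}$ acts on the first party's part of
$|\Omega\>$. A normalized partial trace of $A^2\le1$ gives
$\sum_{\mathbf a}A_{\mathbf a}^2\le1$. Expand $B$ in the same way. Then
\[
p_\pi(\theta)=\sum_{\mathbf a,\mathbf a'}
\bigl[(1\oplus\theta)^{\otimes N}\bigr]_{\mathbf a\mathbf a'}
\<\Omega|A_{\mathbf a}\otimes B_{\mathbf a'}|\Omega\> .
\]
The matrix $(1\oplus\theta)^{\otimes N}$ is a direct sum of blocks
$\theta^{\otimes j}$. Delete those with $j>n$. What remains of
$p_\pi$ is a polynomial of degree at most $n$. By the Cauchy--Schwarz
inequality, it differs from $p_\pi$ by at most $d_1^{-n}$ on $K$. With
$n=\lceil(b+2)/\log_2d_1\rceil$, the total error over all transcripts
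is at most $1/4$.

Form the $M\times M$ matrix whose $(j,j')$ entry is the probability of
answering $j'$ on input $\theta_j$, and replace every $p_\pi$ by its
truncation. The new matrix has trace at least $M/4$. Its absolute row
sums, and hence the moduli of its eigenvalues, are at most $5/4$. Its
columns are evaluations of polynomials of degree at most $n$ in $m$
variables, so its rank is at most $\binom{n+m}{m}$. Therefore
\[
(c/\varepsilon)^m\le M\le5\binom{n+m}{m}\le5\,[e(1+n/m)]^m .
\]
For $\varepsilon\le c$ this forces $n\ge cm/\varepsilon$, and hence
$b\ge c\,d^2\log d_1/\varepsilon$.
\end{proof}

\subsection{Entanglement supplied by the unknown state}

For a set $\mathcal S$ of states, let
$B_{\rm LOCC}(\varepsilon;\mathcal S)$ be the cost when accuracy is
required only on $\mathcal S$. No prior entanglement is available.
Recall that a state is \emph{distillable} if finite LOCC protocols turn
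finitely many copies of it into two qubits whose fidelity with a Bell
pair is arbitrarily close to one.

\begin{theorem}\label{th:dich}
Let $\rho_0$ be a bipartite state and let $\mathcal S$ be a
neighborhood of $\rho_0$ in the state space. The following statements
hold as $\varepsilon\to0$, with constants that may depend on $\rho_0$
and $\mathcal S$.
\begin{enumerate}
\item[(i)] If $\rho_0$ is separable, then
$B_{\rm LOCC}(\varepsilon;\mathcal S)=\Theta(\varepsilon^{-2})$.
\item[(ii)] If $\rho_0$ is distillable and $\mathcal S$ is sufficiently
small, then $B_{\rm LOCC}(\varepsilon;\mathcal S)$ is
$\Omega(\varepsilon^{-1})$ and $O(\varepsilon^{-1}\log(1/\varepsilon))$.
\end{enumerate}
For two qubits, every entangled $\rho_0$ falls under case (ii).
\end{theorem}

\begin{proof}
Choose $p>0$ such that $(1-p)\rho_0+p\rho\in\mathcal S$ for all states
$\rho$. Given copies of $\rho$ and of $\rho_0$, the parties can prepare
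this mixture with shared coins. An estimator of the mixture with
accuracy $\varepsilon$ gives an estimator of $\rho$ with accuracy
$\varepsilon/p$. Copies of a separable $\rho_0$ are free under LOCC,
and copies of any $\rho_0$ can be shared in advance. Theorems
\ref{th:locc} and \ref{th:ent} thus give the lower bounds in (i) and
(ii), respectively. Theorem~\ref{th:locc} also gives the upper bound
in (i).

For the upper bound in (ii), fix $\gamma>0$ such that, for all large
$n$, some stabilizer code of length $n$ encodes at least $\gamma n$
qubits and corrects $\gamma n$ errors \cite{CS}. Choose a finite
protocol that turns copies of $\rho_0$ into a Bell pair with infidelity
at most $\gamma/4$. By continuity, its infidelity is at most $\gamma/2$
throughout a sufficiently small $\mathcal S$.

Run this protocol $n$ times and apply a random bilateral Pauli
operation to each output. This costs $O(n)$ bits and leaves $n$ Bell
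pairs with independent Pauli errors, each of probability at most
$\gamma/2$. The parties compare code syndromes, using at most $n$
further bits, and obtain $\gamma n$ perfect Bell pairs unless more than
$\gamma n$ errors occurred \cite{BDSW}. That event has probability at
most $e^{-cn}$. Take $n$ of order $\varepsilon^{-1}\log(1/\varepsilon)$
and run the protocol of Theorem~\ref{th:ent} on fresh copies.

The last assertion holds because all entangled two-qubit states are
distillable \cite{Horodecki}.
\end{proof}

\section{Summary}

We have studied tomography with free copies and costly communication.
For two parties of equal dimension $q$, individual measurements need
$\Theta(q^6\log q/\varepsilon^2)$ bits when $\varepsilon\le c$, and the
product SIC~POM attains this order without any data compression. It
remains optimal up to a universal factor for any number $k$ of parties
when $\varepsilon\le c(2q)^{-k}$. General bipartite LOCC needs
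$\Theta(q^5\log q/\varepsilon^2)$ bits when $\varepsilon\le c/\sqrt q$.
Shared entanglement lowers the bipartite cost to $q^4/\varepsilon$ up
to a logarithm, and near a distillable state the same dependence on
$\varepsilon$ is available without prior entanglement.

We have not determined the LOCC cost for
$\varepsilon\gg1/\sqrt q$, where our separability argument no longer
applies. Nor do we know the exponent of $1/\varepsilon$ near a bound
entangled state. It lies between one and two, and a value below two at
a state with a neighborhood of undistillable states would give bound
entanglement a new use.

\begin{thebibliography}{99}
\bibitem{Haah} J. Haah, A. W. Harrow, Z. Ji, X. Wu, and N. Yu, IEEE Trans. Inf. Theory \textbf{63}, 5628 (2017).
\bibitem{OW} R. O'Donnell and J. Wright, \emph{Efficient quantum tomography}, Proc. STOC (2016).
\bibitem{Chen} S. Chen, B. Huang, J. Li, A. Liu, and M. Sellke, \emph{When does adaptivity help for quantum state learning?}, Proc. FOCS (2023).
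\bibitem{ZE} H. Zhu and B.-G. Englert, \emph{Quantum state tomography with joint SIC POMs and product SIC POMs}, arXiv:1105.4561.
\bibitem{Acharya} J. Acharya, A. Dharmavarapu, Y. Liu, and N. Yu, arXiv:2502.18170 and arXiv:2507.22001.
\bibitem{Mattig} H. M\"attig-V\'asquez, A. Delgado, and L. Pereira, arXiv:2604.09775.
\bibitem{Tirone} S. Tirone, F. A. Mele, V. Giovannetti, and L. Lami, arXiv:2609.40080.
\bibitem{Durt} T. Durt, C. Kurtsiefer, A. Lamas-Linares, and A. Ling, Phys. Rev. A \textbf{78}, 042338 (2008).
\bibitem{Hadar} U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, \emph{Communication complexity of estimating correlations}, Proc. STOC (2019).
\bibitem{CR} A. Chakrabarti and O. Regev, SIAM J. Comput. \textbf{41}, 1299 (2012).
\bibitem{Barnes} L. P. Barnes, Y. Han, and A. \"Ozg\"ur, \emph{Lower bounds for learning distributions under communication constraints via Fisher information}, J. Mach. Learn. Res. \textbf{21} (2020).
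\bibitem{GM} R. D. Gill and S. Massar, Phys. Rev. A \textbf{61}, 042312 (2000).
\bibitem{Matsumoto} K. Matsumoto, arXiv:0709.3250.
\bibitem{Scott} A. J. Scott, J. Phys. A \textbf{39}, 13507 (2006).
\bibitem{RoyScott} A. Roy and A. J. Scott, J. Math. Phys. \textbf{48}, 072110 (2007).
\bibitem{AS} G. Aubrun and S. J. Szarek, \emph{Alice and Bob Meet Banach} (AMS, 2017).
\bibitem{RV} M. Rudelson and R. Vershynin, Electron. Commun. Probab. \textbf{18}, no.~82 (2013).
\bibitem{GL} R. D. Gill and B. Y. Levit, Bernoulli \textbf{1}, 59 (1995).
\bibitem{AGT} A. Ac\'in, N. Gisin, and B. Toner, Phys. Rev. A \textbf{73}, 062105 (2006).
\bibitem{Krivine} J.-L. Krivine, Adv. Math. \textbf{31}, 16 (1979).
\bibitem{Braunstein} S. L. Braunstein, C. M. Caves, R. Jozsa, N. Linden, S. Popescu, and R. Schack, Phys. Rev. Lett. \textbf{83}, 1054 (1999).
\bibitem{BBvH} A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, Invent. Math. \textbf{234}, 419 (2023).
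\bibitem{BCW} H. Buhrman, R. Cleve, and A. Wigderson, \emph{Quantum vs. classical communication and computation}, Proc. STOC (1998).
\bibitem{Jordan} S. P. Jordan, Phys. Rev. Lett. \textbf{95}, 050501 (2005).
\bibitem{Huggins} W. J. Huggins \emph{et al.}, Phys. Rev. Lett. \textbf{129}, 240501 (2022).
\bibitem{Apeldoorn} J. van Apeldoorn, A. Cornelissen, A. Gily\'en, and G. Nannicini, \emph{Quantum tomography using state-preparation unitaries}, Proc. SODA (2023).
\bibitem{LC} G. H. Low and I. L. Chuang, Quantum \textbf{3}, 163 (2019).
\bibitem{Razborov} A. A. Razborov, Izv. Math. \textbf{67}, 145 (2003).
\bibitem{Farhi} E. Farhi, J. Goldstone, S. Gutmann, and M. Sipser, Phys. Rev. A \textbf{60}, 4331 (1999).
\bibitem{CS} A. R. Calderbank and P. W. Shor, Phys. Rev. A \textbf{54}, 1098 (1996).
\bibitem{BDSW} C. H. Bennett, D. P. DiVincenzo, J. A. Smolin, and W. K. Wootters, Phys. Rev. A \textbf{54}, 3824 (1996).
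\bibitem{Horodecki} M. Horodecki, P. Horodecki, and R. Horodecki, Phys. Rev. Lett. \textbf{78}, 574 (1997).
\end{thebibliography}

\end{document}
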